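# HIERARCHICAL SWITCHING AND DISCOUNT-FREE OPTIMAL POLICIES IN A POISSONIAN BANDIT WITH ONE REWARDING ARM

Claude

*Autonomous unpublished manuscript*

One of $n$ arms yields Poisson rewards with intensity $\lambda$, and the others yield nothing. The rewarding arm starts at a known position and moves according to an unobserved irreducible Markov chain. We ask when one policy is optimal for all discount rates. This happens for every $\lambda$ if and only if the chain is a hierarchical random walk. The myopic policy then stochastically maximizes the number of rewards at every time. For a reversible chain, a single value of $\lambda$ already forces the hierarchical form; for a non-reversible chain it need not.

**Key words:** Many-Armed Bandit, Switching Arms, Myopic Policy, Hierarchical Random Walk.

**AMS subject classifications:** 90C40, 90B40, 60J27.

## 1. Introduction

In the two-armed bandit of Feldman [9], it is optimal to use the arm that is currently more likely to be the better one. This *myopic* rule was extended to many arms by Rodman [13], and to Poisson flows of particles by Presman and Sonin [12]. Donchev [7] let the two arms exchange roles at unobserved Poisson times. Assuming that the worse arm yields nothing, he solved the Bellman equation and showed that the myopic policy remains optimal. The average reward is treated by Donchev and Yushkevich [8], and a productive worse arm under fast switching by Donchev [6].

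The optimal policy in [7] does not depend on the discount rate $\beta$, so a patient controller and an impatient one act alike. We ask which laws of switching have this property.

Let the rewarding arm $X_t\in\{1,\dots,n\}$, $n\ge2$, be an unobserved Markov chain with irreducible generator $Q=(q_{jl})$. At each time the controller splits a unit flow according to a probability vector $u$. Particles are observed at arm $j$ with intensity $\lambda u_j1\{X_t=j\}$. If $N_t$ counts them, the reward is $E\int_0^\infty e^{-\beta t}dN_t$. Every particle reveals the rewarding arm, so a known initial arm is the basic case. We call a policy *$\beta$-optimal* if it maximizes the reward for each known initial arm.

Take a sequence of successively coarser partitions of the arms, the $k$-th consisting of blocks of equal size $n_k$, where $1=n_0<n_1<\dots<n_r=n$. Let $P_k$ be the matrix that averages over the blocks of the $k$-th partition. We call $Q$ *hierarchical* if, for some such sequence,

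$$Q=\sum_{k=1}^r a_k(P_k-I),\qquad a_k>0. \tag{1}$$

Thus, at rate $a_k$, the rewarding arm is redrawn uniformly from its block of level $k$. These are familiar random walks on ultrametric spaces; see Bendikov et al. [3]. The model of [7] is the case $n=2$, $r=1$.

Our main result is that the hierarchical generators are exactly those for which, at every $\lambda$, some policy is $\beta$-optimal for all $\beta$. For any other reversible generator and any $\lambda$, the myopic policy is $\beta$-optimal for at most finitely many $\beta$. This applies, for example, to two arms with unequal switching rates, and to the simple random walk on a cycle of four or more arms.

Myopic optimality is also known for certain independent arms, both static (Banks and Sundaram [2]) and restless (Ahmad et al. [1]). Stochastic optimality in Feldman's Bernoulli model, without switching, is due to Chen, Lin and Zhang [5]. Between particles, our problem is a search for a moving target. For two cells, threshold policies were obtained by Weber [16] in continuous time and recently by Li [11] in discrete time. Search plans that are optimal for all horizons are classical for a stationary target (Stone [14]). Our optimality conditions adapt those of Brown [4] and Stone [15] for moving targets. We know of no earlier classification of the motions that admit a discount-free optimal policy.

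Section 2 gives the optimality conditions. Section 3 solves the hierarchical case and states the classification, whose converse part is proved in Section 4. Section 5 shows that reversibility is needed when $\lambda$ is fixed. It also shows that another feature of [7], the equal split after a bounded time without particles, holds whenever the symmetries of $Q$ act transitively on the arms.

## 2. The Process $\{\rho(t)\}$. Optimality Conditions

Vectors are columns and are multiplied coordinatewise. We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $m_A$ for the uniform distribution on a set $A$ of arms.

A *plan* is a measurable function $u(t)$, $t\ge0$, whose values are probability vectors. A *policy* selects a plan at time $0$ and after each particle, measurably in the past observations, and follows it until the next particle.

Fix a prior $p$ and a plan $u$, and let $\tau$ be the time of the first particle. Put

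$$\rho_j(t)=P(X_t=j,\ \tau>t),\qquad S=\sum_j\rho_j,\qquad M=\max_j\rho_j .$$

The posterior before the first particle is $\rho/S$. All coordinates of $\rho(t)$ are positive for $t>0$, and

$$\dot\rho=Q^T\rho-\lambda u\rho,\qquad \rho(0)=p, \tag{2}$$

$$S(t)=E\exp\Big(-\lambda\int_0^t u_{X_s}(s)\,ds\Big). \tag{3}$$

A plan is *myopic* if, for almost all $t$, it is concentrated on the arms that maximize $\rho_j(t)$. Then $u\rho=Mu$, and therefore

$$-\dot S=\lambda M,\qquad S(t)\le e^{-\lambda t/n}. \tag{4}$$

A myopic plan exists, since differential inclusions with upper semicontinuous, compact convex right-hand sides of linear growth have global solutions [10]. Two myopic solutions satisfy $\langle Mu-\tilde M\tilde u,\rho-\tilde\rho\rangle\ge(M-\tilde M)^2\ge 0$, so Gronwall's inequality gives uniqueness up to null sets. The *myopic policy* always uses the myopic plan.

Given a plan $u$ and a vector $w$, define

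$$\alpha_j(t)=E\big[e^{-\beta(\tau-t)}w_{X_\tau}\,\big|\,X_t=j,\ \tau>t\big],\qquad \psi=w-\alpha .$$

Here the expectation is computed by starting the chain at $j$ and using the plan $u(t+\cdot)$. The backward equation reads

$$\dot\psi=(\beta I-Q)(\psi-w)+\lambda u\psi. \tag{5}$$

Let $v_i$ be the optimal reward from the known arm $i$.

**Proposition 2.1:** *Let $u$ be the first plan of a $\beta$-optimal policy started at arm $i$, and let $w=\mathbf 1+v$. Then $\alpha_i(0)=v_i$, and for almost all $t$ the vector $u(t)$ is concentrated on the arms that maximize $\rho_j(t)\psi_j(t)$.*

**Proof:** Conditioning on the first particle shows that $v_i$ is the supremum over plans of $J=E[e^{-\beta\tau}w_{X_\tau}]$, and that $u$ attains it. For another plan $\tilde u$, integration of the derivative of $e^{-\beta t}\langle\tilde\rho,\alpha\rangle$ gives

$$J(\tilde u)-J(u)=\lambda\int_0^\infty e^{-\beta t}\langle\tilde u-u,\tilde\rho\psi\rangle\,dt .$$

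Take $\tilde u=u+\varepsilon(u'-u)$, where $u'(t)$ uses the first arm that maximizes $\rho_j\psi_j$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we find that the nonnegative function $\langle u'-u,\rho\psi\rangle$ vanishes almost everywhere. ∎

For a sufficient condition, fix a horizon $t$ and put $h_j(s)=P(\tau>t\mid X_s=j,\tau>s)$. This vector is positive, and

$$\dot h=-Qh+\lambda uh,\qquad h(t)=\mathbf 1. \tag{6}$$

**Proposition 2.2:** *Suppose that an arm $i$ satisfies $\rho_i(t)=M(t)$. Suppose also that, for $0<s<t$, the vector $u(s)$ is concentrated on $\{j:\rho_jh_j=\rho_ih_i\}$ and*

$$\frac{(Q^T\rho)_j}{\rho_j}\ge\frac{(Q^T\rho)_i}{\rho_i},\qquad \frac{(Qh)_j}{h_j}\le\frac{(Qh)_i}{h_i}\qquad\text{for all }j. \tag{7}$$

*Then $u$ minimizes $S(t)$ over all plans.*

**Proof:** By Equations (2) and (6), the control cancels in

$$\frac{d}{ds}\log(\rho_jh_j)=\frac{(Q^T\rho)_j}{\rho_j}-\frac{(Qh)_j}{h_j}.$$

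So $\rho_jh_j/(\rho_ih_i)$ is nondecreasing in $s$. It is at most $1$ at $s=t$, and hence $u(s)$ is concentrated on the maximizers of $\rho_jh_j$. Apply $e^{-x}\ge e^{-y}(1-x+y)$ in Equation (3) and use the Markov property. For any plan $\tilde u$ this gives

$$\tilde S(t)\ge S(t)-\lambda\int_0^t\langle\tilde u-u,\rho h\rangle\,ds\ge S(t).\qquad∎$$

## 3. Solution for Hierarchical Switching

Let $Q$ be given by Equation (1). Fix an arm $i$, and let $\{i\}=A_0\subset\dots\subset A_r$ be the blocks that contain it. Put

$$m_k=m_{A_k},\qquad d_k=m_{k-1}-m_k,\qquad \nu_k=a_k+\dots+a_r,\qquad \nu_{r+1}=0 .$$

Since $P_lm_k=m_{\max(k,l)}$, we have $Qd_k=-\nu_kd_k$. For the same reason, $e^{sQ}m_k$ is a convex combination of $m_k,\dots,m_r$ when $s\ge0$.

Call a prior *nested* if it is a convex combination of $m_0,\dots,m_r$ for some $i$. Point masses and the uniform prior are nested, and so is every prior when $n=2$. For a nested prior we look for a solution of the form

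$$\rho=Sm_r+\sum_{k=1}^r y_kd_k=\sum_{k=0}^r(y_{k+1}-y_k)m_k,\qquad y_0=0,\quad y_{r+1}=S. \tag{8}$$

Initially $0\le y_1\le\dots\le y_r\le S=1$, and a known arm corresponds to $y_1=\dots=y_r=1$. Consider the piecewise linear system

$$\dot y_k=-\nu_ky_k-\lambda M,\qquad \dot S=-\lambda M,\qquad M=\frac Sn+\sum_{k=1}^r\Big(\frac1{n_{k-1}}-\frac1{n_k}\Big)y_k, \tag{9}$$

where $y_k$, $1\le k\le r$, is kept at zero from the first time $T_k$ at which it vanishes. Put $T_0=0$ and $T_{r+1}=\infty$.

**Lemma 3.1:** *We have $T_1\le\dots\le T_r<\infty$. The myopic plan is*

$$u(t)=m_k,\qquad T_k\le t<T_{k+1}, \tag{10}$$

*and the corresponding $\rho$ is given by Equations (8) and (9).*

**Proof:** While $y_k$ and $y_{k+1}$ are positive,

$$\frac d{dt}(y_{k+1}-y_k)=-\nu_{k+1}(y_{k+1}-y_k)+a_ky_k .$$

Thus the inequalities $y_k\le y_{k+1}$ persist. Before $T_r$, the difference $S-y_r$ is strictly increasing and $\dot y_r\le-\lambda(S-y_r)/n$. Hence $T_r<\infty$.

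On $[T_k,T_{k+1})$, the vector in Equation (8) is a nonnegative combination of $m_k,\dots,m_r$. It therefore attains its maximum $M$ throughout $A_k$. Since $m_k=m_r+\sum_{l>k}d_l$, Equation (9) says that $\dot\rho=Q\rho-\lambda Mm_k$. This is Equation (2) for $u=m_k$. ∎

Let $f_p(\beta)=\lambda\int_0^\infty e^{-\beta t}M(t)\,dt$, with $M$ taken from Equation (9). For a point mass this function does not depend on the arm, and we denote it by $f(\beta)$.

**Theorem 3.1:** *Let $Q$ be hierarchical, $\lambda>0$, and let the prior $p$ be nested. The myopic policy maximizes $P(N_t\ge k)$ for all $t$ and $k$. In particular, it is optimal for every $\beta>0$, with reward $f_p(\beta)/(1-f(\beta))$.*

**Proof:** Fix $t$. The span of $m_k,\dots,m_r$ is invariant under $Q$ and under multiplication by $m_k$. Solving Equation (6) backwards, we see that $h(s)$ lies in this span for $T_k\le s\le t$. Therefore $uh=h_iu$, and

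$$\mathbf 1-h(s)=\lambda\int_s^t h_i(\sigma)\,e^{(\sigma-s)Q}u(\sigma)\,d\sigma .$$

For $s\ge T_k$, both $\rho(s)$ and $\mathbf 1-h(s)$ are thus nonnegative combinations of $m_k,\dots,m_r$. So $\rho$ and $h$ are constant on $A_k$, with $\rho$ maximal and $h$ minimal there.

Let $g$ be any linear combination of $m_0,\dots,m_r$. Then $(P_lg)_j=(P_lg)_i$ for $j\in A_l$, and $(P_lg)_j=g_j$ for $j\notin A_l$. In both cases,

$$\frac{(P_l\rho)_j}{\rho_j}\ge\frac{(P_l\rho)_i}{\rho_i},\qquad\frac{(P_lh)_j}{h_j}\le\frac{(P_lh)_i}{h_i}.$$

Summing with weights $a_l$ gives the inequalities (7). By Proposition 2.2, the myopic plan minimizes $P(\tau>t)$ for every $t$.

The same holds after each particle, and the minimal tail is then the same for all arms. So under the myopic policy the gaps between particles are independent. Under any policy, each gap is, conditionally on the past, stochastically at least as long as its myopic counterpart. By induction, the myopic policy makes the time of the $k$-th particle stochastically smallest. The Laplace transform of that time is $f_pf^{k-1}$, and summing over $k$ gives the reward. ∎

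We can now state the classification.

**Theorem 3.2:** *Let $Q$ be irreducible. For a given $\lambda>0$, consider the following properties.*

*(a) From every known arm, the myopic policy maximizes $P(N_t\ge k)$ for all $t$ and $k$.*

*(b) Some policy is $\beta$-optimal for all $\beta$ in an unbounded set.*

*(c) The myopic policy is $\beta$-optimal for infinitely many $\beta$.*

*If $Q$ is hierarchical, all three hold for every $\lambda$. Conversely, $Q$ is hierarchical in each of the following cases:*

*(i) $Q$ is reversible, and one of the properties holds for one value of $\lambda$;*

*(ii) one of the properties holds for an unbounded set of values of $\lambda$.*

When $n$ is prime, the only hierarchical generators are those with all switching rates equal. The smallest other example consists of two pairs of arms, with faster switching inside the pairs.

## 4. Main Result (Proof of Theorem 3.2)

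The direct part follows from Theorem 3.1, and (a) implies (b). So fix $\lambda$ and assume (b) or (c). Let $u^i$ be the first plan of the policy in question when it starts at arm $i$. We omit the superscript when $i$ is fixed, and we reuse the notation of Section 3 for objects that are now constructed from $u^i$.

**Lemma 4.1:** *Each plan $u^i$ is myopic. It has the form (10), with $m_k=m_{A_k}$, for some sets $\{i\}=A_0\subsetneq\dots\subsetneq A_r$ and times $0=T_0<\dots<T_r<T_{r+1}=\infty$.*

**Proof:** For every $\beta>0$, put

$$K_{ij}(\beta)=E[e^{-\beta\tau};X_\tau=j\mid X_0=i]\ \text{ under }u^i,\qquad w=(I-K(\beta))^{-1}\mathbf 1 .$$

Define $\alpha$ and $\psi$ with this $w$. The row sums of $K$ are at most $\lambda/(\lambda+\beta)$, so $w_j-1$ and $\alpha_j(t)$ lie in $[0,\lambda/\beta]$. Whenever the policy is $\beta$-optimal, Proposition 2.1 gives $v=K(\mathbf 1+v)$, that is, $w=\mathbf 1+v$.

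Let $A(t)$ be the set of arms $j$ for which $t$ lies in the closed support of the measure $u_j(s)\,ds$. This set is nonempty. If the policy is $\beta$-optimal, Proposition 2.1 and continuity show that, for *every* $t$, the arms of $A(t)$ maximize $\rho_j(t)\psi_j(t)$. In case (b), we let $\beta\to\infty$ and find that they maximize $\rho_j(t)$. In case (c), this holds by assumption and continuity. So the plan is myopic, and for the values of $\beta$ in question,

$$\psi(t)\text{ is constant on }A(t),\quad\text{for all }t\text{ and all initial arms}. \tag{11}$$

We claim that (11) holds along a sequence $\beta\to\infty$. This needs proof only if the given infinite set of discount rates is bounded. By Equation (4), $K(\beta)$ is analytic for $\operatorname{Re}\beta>-\lambda/n$. For $t>0$, the conditional tail of $\tau-t$ given $X_t=j$, $\tau>t$ is at most $S(t+\cdot)/\rho_j(t)$. Hence $\psi_j(t)$ is meromorphic in the same half-plane. The given rates accumulate in this half-plane, so (11) holds for all $\beta>0$. At $t=0$ there is nothing to prove, since $A(0)=\{i\}$.

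Put $U_j(t)=\beta\int_0^\infty e^{-\beta s}u_j(t+s)\,ds$. A solution of Equation (2) that starts at $e_j$ equals $e_j+O(s)$ after time $s$. Therefore

$$\beta\alpha_j(t)=\lambda U_j(t)+O(1/\beta).$$

Apply this also to the plan $u^j$ at $t=0$. That plan is myopic and so equals $e_j$ on an initial interval, which gives $\beta(w_j-1)\to\lambda$ for every $j$.

It now follows from (11) that $U_j(t)-U_l(t)\to0$ for $j,l\in A(t)$. Also $U_j(t)\to0$ for $j\notin A(t)$, and $\sum_jU_j=1$. Along our sequence, then,

$$U(t)\to m_{A(t)}\qquad\text{for every }t. \tag{12}$$

At Lebesgue points of $u$ this yields $u(t)=m_{A(t)}$.

Suppose that $j\in A(t_0)\setminus A(t_1)$ with $t_0<t_1$. Since supports are closed, there is a last $t\in[t_0,t_1)$ with $j\in A(t)$. Then $u_j=0$ almost everywhere on $(t,t_1)$, so $U_j(t)\to0$, contrary to (12). Thus $A(t)$ is nondecreasing, and the lemma follows. ∎

From now on, $\beta$ belongs to the sequence for which (11) holds.

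**Lemma 4.2:** *The set $A_r$ contains all arms, $Q^T\mathbf 1=0$, and $w$ is a multiple of $\mathbf 1$. The function $M$ and the numbers $r$, $T_k$ and $n_k=|A_k|$ do not depend on the initial arm.*

**Proof:** Write $A=A_r$. After $T_r$, Equation (2) has constant coefficients. By the Perron–Frobenius theorem, $\rho/M$ converges to a positive vector $x$ such that

$$Q^Tx+\theta x=\lambda m_A,\qquad \max_jx_j=1,\qquad x=1\text{ on }A,\qquad \theta=\lambda\Big/\sum_jx_j .$$

Let $(x',A',\theta')$ come from another initial arm, labelled so that $\theta\le\theta'$. Put $s=\max_jx_j/x_j'\ge1$ and $z=sx'-x\ge0$. Let $Z$ be the nonempty set where $z$ vanishes. Summing $Q^Tz$ over $Z$ gives

$$\sum_{l\notin Z}\sum_{j\in Z}z_lq_{lj}=(\theta-\theta')\sum_{j\in Z}x_j+\lambda\big(s\,m_{A'}(Z)-m_A(Z)\big).$$

If $s>1$, then $Z\cap A'$ is empty. If $s=1$, then $A\subset Z$. In either case the right-hand side is at most zero, so irreducibility forces $Z$ to contain all arms. Hence $x=x'$, $\theta=\theta'$ and $A=A'$.

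The common set $A$ contains every initial arm. Thus $x=\mathbf 1$, $\theta=\lambda/n$ and $Q^T\mathbf 1=0$.

For $t\ge T_r$, both $u$ and $\psi$ are multiples of $\mathbf 1$. By Equation (5), so is $(\beta I-Q)w$, and hence so is $w$. From $w=\mathbf 1+Kw$ we see that the row sums of $K$, namely $\lambda\int_0^\infty e^{-\beta t}M^i(t)\,dt$, do not depend on $i$.

The difference $M^i-M^j$ is bounded, and it agrees with an entire function on each of finitely many intervals. If it were not zero, it would vanish up to some $t_0$ and behave like $c(t-t_0)^b$ just after $t_0$, with $c\neq0$. Its Laplace transform would be asymptotic to $c\,b!\,e^{-\beta t_0}\beta^{-b-1}$, and so could not vanish along our sequence. Therefore $M^i=M^j$.

Finally, $M=\rho_i$, and so

$$\dot M/M=(Q^T\rho)_i/M-\lambda/|A(t)| .$$

The first term on the right is continuous. Hence the jumps of $\dot M/M$ determine $r$, $T_k$ and $n_k$. ∎

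Put $B=-Q^T$ and $d_k=m_{k-1}-m_k$, so that $e_i=m_r+\sum_kd_k$. Define

$$F_k(z)=\lambda\int_0^{T_k}e^{zt}M(t)\,dt=E[e^{z\tau};\tau\le T_k].$$

**Lemma 4.3:** *For every entire function $g$,*

$$\langle g(B)d_k,d_l\rangle=0,\qquad k\ne l. \tag{13}$$

*Moreover,*

$$\sum_{k=1}^r\big(I-F_k(B)\big)d_k=0. \tag{14}$$

**Proof:** Both $\rho$ and $\psi$ are constant on $A(t)$. Each satisfies an equation

$$\dot\phi=C\phi+b(t)u(t)+c\mathbf 1,$$

where $C\mathbf 1$ is a multiple of $\mathbf 1$, $c$ is a constant, and the scalar function $b$ is continuous and never zero. For $\rho$, take $C=Q^T$ and $b=-\lambda M$. For $\psi$, take $C=\beta I-Q$ and $b=\lambda\psi_i$. Here $\psi_i>0$ because $w$ is a positive multiple of $\mathbf 1$.

Let $V_k$ be the space of vectors $x$ such that $e^{sC}x$ is constant on $A_k$ for all real $s$. These spaces are $C$-invariant, contain $\mathbf 1$, and decrease with $k$. We show by backward induction that $m_k$ and $\phi(T_k)$ lie in $V_k$. This is clear for $k=r$.

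Assume it for $k+1$. For $T_k\le t\le T_{k+1}$, variation of constants gives

$$\phi(t)+\int_t^{T_{k+1}}b(s)\,e^{(t-s)C}m_k\,ds\in V_{k+1}. \tag{15}$$

For $j,l\in A_k$, put $\gamma(s)=\langle e_j-e_l,e^{-sC}m_k\rangle$. Then $\int_t^{T_{k+1}}b(s)\gamma(s-t)\,ds=0$. If the analytic function $\gamma$ were not zero, it would have a strict sign on some interval $(0,\varepsilon)$. This is impossible for $t$ close to $T_{k+1}$. So $m_k\in V_k$, and (15) gives $\phi(T_k)\in V_k$.

Using both choices of $C$, we conclude that $g(B)d_k$ and $g(B^T)d_k$ are constant on $A_{k-1}$. For $l<k$, the vector $d_l$ is supported in $A_{k-1}$ and has zero sum. This proves Equation (13) for $l<k$ and, by transposition, for $l>k$.

By Equation (2),

$$e^{T_rB}\rho(T_r)=e_i-\lambda\int_0^{T_r}M(t)e^{tB}u(t)\,dt,\qquad u(t)=m_r+\sum_{k:\,T_k>t}d_k .$$

The left-hand side is a multiple of $\mathbf 1$, and $B$ preserves the space of vectors with zero sum. Projecting onto this space gives Equation (14). ∎

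**Lemma 4.4:** *In both cases (i) and (ii), $Q$ is symmetric.*

**Proof:** The stationary distribution is uniform by Lemma 4.2. This settles case (i).

In case (ii), let $\lambda\to\infty$ through values for which the property holds. Passing to a subsequence, we may assume that the sets $A_k$, for each initial arm, do not depend on $\lambda$.

Fix $i$ and put $q=-q_{ii}$. We have $\rho_i(t)\ge e^{-(\lambda+q)t}$, and $\rho_j(t)\le qt$ for $j\ne i$. Some such $j$ ties with $i$ at time $T_1$, so $\lambda T_1\to\infty$. For $t\le T_1$,

$$e^{-\lambda t}\le S(t)\le e^{-\lambda t}+qt .$$

Hence $\lambda\tau$ converges in law to a standard exponential variable. Its tails are uniformly exponential by Equation (4). It follows that $E[\lambda\tau;\tau\le T_k]\to1$ for $k\geq1$, and that

$$\lambda\big(I-F_k(B)\big)=\lambda S(T_k)I-B+o(1).$$

Since $B\sum_kd_k=Be_i$, Equation (14) shows that $Be_i$ is a limit of linear combinations of the $d_k$. So $Be_i=\sum_kc_kd_k$ for some real numbers $c_k$.

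By Equation (13), the $d_k$ are orthogonal, and

$$\langle Bd_k,e_i\rangle=\langle Bd_k,d_k\rangle=\langle Be_i,d_k\rangle=c_k|d_k|^2 .$$

Therefore

$$\langle B^2e_i,e_i\rangle=\sum_kc_k^2|d_k|^2=|Be_i|^2 .$$

Summing over $i$ gives $\operatorname{tr}B^2=\operatorname{tr}B^TB$. This says that $\sum_{j,l}(B_{jl}-B_{lj})^2=0$. ∎

To complete the proof, fix one $\lambda$ for which the property holds. Take the scalar product of Equation (14) with $(I-F_k(B))d_k$. By symmetry and Equation (13), the cross terms vanish. Hence $F_k(B)d_k=d_k$.

On the real line, $F_k$ is strictly increasing and unbounded, $F_k(0)<1$, and $F_k<F_{k+1}$. So the equation $F_k(\nu)=1$ has exactly one real root $\nu_k$, and $\nu_1>\dots>\nu_r>0$. These roots do not depend on $i$, by Lemma 4.2. The spectral theorem now gives

$$Bd_k=\nu_kd_k .$$

Thus $e_i=m_r+\sum_kd_k$ is the decomposition of $e_i$ into eigenvectors of $B$. Let $P_0=I$, and let $P_k$ be the orthogonal projection onto the sum of the eigenspaces with eigenvalues less than $\nu_k$. Then $P_ke_i$ is the uniform distribution on $A_k^i$. For $j\in A_k^i$,

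$$|P_k(e_i-e_j)|^2=(P_k)_{ii}+(P_k)_{jj}-2(P_k)_{ji}=\frac1{n_k}+\frac1{n_k}-\frac2{n_k}=0,$$

so $A_k^j=A_k^i$. The sets $A_k^i$ therefore form nested partitions into blocks of size $n_k$, and $P_k$ averages over these blocks. Finally, $B=\sum_k\nu_k(P_{k-1}-P_k)$. This is Equation (1) with $a_k=\nu_k-\nu_{k+1}>0$, where $\nu_{r+1}=0$. Theorem 3.2 is proved. ∎

## 5. Non-Hierarchical Switching

The equation $F_k(z)=1$ can also have non-real roots. A non-reversible chain can be tuned to one of them, and so reversibility cannot be dropped from case (i).

**Proposition 5.1:** *For every $n\ge20$, there are a non-reversible irreducible generator and a value of $\lambda$ for which property (a) holds.*

**Proof:** Label the arms by residues modulo $n$, and put $\chi(j)=e^{2\pi\mathrm ij/n}$. For large $T$, let

$$z=1+\zeta/T,\qquad \lambda=\ell ne^{-T},\qquad |\zeta-2\pi\mathrm i|\le\tfrac13,\qquad|\ell-1|\le\tfrac13,$$

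with $\ell$ real. Let $P$ have all entries $1/n$, and put

$$Q=P-I+R,\qquad R_{jl}=-\tfrac2n\operatorname{Re}\big[(z-1)\chi(l-j)\big].$$

For large $T$ this is a circulant generator with positive switching rates. The nonzero eigenvalues of $-Q$ are $1$, $z$ and $\bar z$, so $Q$ is not reversible. For all real $t$,

$$(e^{tQ})_{jl}=\frac1n+e^{-t}\Big(\delta_{jl}-\frac1n\Big)+\frac2n\operatorname{Re}\big[(e^{-zt}-e^{-t})\chi(l-j)\big].$$

When $|t|\le T$, the last term has modulus at most $5e^{-t}/n$. So, for large $T$, $|t|\le T$ and $j\ne l$,

$$(e^{tQ})_{00}-(e^{tQ})_{jl}\ge\frac{e^{-t}}2,\qquad\text{and all entries of }Re^{tQ}\text{ have modulus at most }\frac{e^{-t}}{4n}. \tag{16}$$

Start at arm $0$, use it alone until time $T$, and then split the flow equally. Put $F(s)=\lambda\int_0^Te^{st}\rho_0(t)\,dt$. On $[0,T]$, the ratio $\rho_0(t)/(e^{tQ})_{00}$ lies in $[e^{-\lambda T},1]$. Hence, uniformly in $(\ell,\zeta)$,

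$$\big(F(1),F(z)\big)\to(\ell,\ell e^\zeta)\qquad\text{as }T\to\infty .$$

The limit map is injective on our parameter set, and at $(1,2\pi\mathrm i)$ it is a local diffeomorphism with value $(1,1)$. By stability of the Brouwer degree, for large $T$ we can choose $(\ell,\zeta)$ so that $F(1)=F(z)=F(\bar z)=1$.

With this choice, $\rho(T)=e^{TQ^T}(I-F(-Q^T))e_0$ is a multiple of $\mathbf 1$. Fix a horizon $t$. After time $T$, both $\rho$ and $h$ are multiples of $\mathbf 1$. For $s\le\min(t,T)$, up to added multiples of $\mathbf 1$,

$$\rho(s)=\lambda\int_s^T\rho_0(\sigma)e^{(s-\sigma)Q^T}e_0\,d\sigma,\qquad h(s)=-\lambda\int_s^{\min(t,T)}h_0(\sigma)e^{(\sigma-s)Q}e_0\,d\sigma .$$

The matrix $R$ commutes with $Q$ and has zero row and column sums. So (16) gives, for $j\ne0$,

$$\rho_0-\rho_j\ge2n\|R^T\rho\|_\infty,\qquad h_j-h_0\ge2n\|Rh\|_\infty .$$

In particular, the plan is myopic. Moreover,

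$$\frac{(Q^T\rho)_j}{\rho_j}-\frac{(Q^T\rho)_0}{\rho_0}\ge\frac1{\rho_j}\Big(\frac{\rho_0-\rho_j}n-2\|R^T\rho\|_\infty\Big)\ge0,$$

$$\frac{(Qh)_0}{h_0}-\frac{(Qh)_j}{h_j}\ge\frac1{h_0}\Big(\frac{h_j-h_0}n-2\|Rh\|_\infty\Big)\ge0 .$$

By Proposition 2.2, the plan minimizes $S(t)$ for every $t$. All initial arms are equivalent under rotation, so property (a) follows as in Theorem 3.1. ∎

In [7], and in Lemma 3.1, a long enough wait without particles makes the posterior exactly uniform. This does not depend on the optimal policy being myopic.

**Theorem 5.1:** *Let $Q$ be irreducible, and suppose that the permutations preserving $Q$ act transitively on the arms. Let $\beta,\lambda>0$. An optimal policy exists for every prior. There is a $T^*=T^*(Q,\beta,\lambda)<\infty$ such that the first plan of every such policy satisfies $u(t)=\rho(t)/S(t)=\mathbf 1/n$ for almost all $t\ge T^*$.*

**Proof:** By transitivity, $Q^T\mathbf 1=0$ and $v$ is a multiple of $\mathbf 1$. The optimal plans are therefore the minimizers of $\int_0^\infty e^{-\beta t}S(t)\,dt$. They exist because, by Equation (3), this functional is continuous on the weak-* compact set of plans. Using an optimal plan at each stage gives an optimal policy.

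Let $W(\rho)$ be the minimum when Equation (2) starts from a positive vector $\rho$. Put

$$\kappa=\beta+\frac\lambda n,\qquad G=n\Big(\prod_j\rho_j\Big)^{1/n}\le S,\qquad\delta=\log\frac{\max_j\rho_j}{\min_j\rho_j}.$$

Below, $c$ and $C$ are positive constants depending only on $Q,\beta,\lambda$. The rows and columns of $Q$ sum to zero, so under any plan

$$\frac d{dt}\log G=D-\frac\lambda n,\qquad D=\frac1n\sum_{l\ne j}q_{lj}\Big(\frac{\rho_l}{\rho_j}-1-\log\frac{\rho_l}{\rho_j}\Big). \tag{17}$$

By irreducibility, $D\ge c\min(\delta^2,1)$. Equation (17) gives $\kappa W\ge G$, and the equal split gives $\kappa W\le S$. Thus $\Phi=\log(\kappa W/G)$ is nonnegative. Along an optimal plan $\dot W=\beta W-S$, and therefore

$$\dot\Phi=\kappa-S/W-D\le-D. \tag{18}$$

We claim that $\Phi\le C\delta^3$ for small $\delta>0$. Put $\xi_j=\log(n\rho_j/G)$ and $L=2n/\lambda$. The control

$$\lambda u_j=\frac\lambda n+\frac{(Q^T\rho)_j}{\rho_j}-D+\frac{\xi_j(0)}{L\delta}$$

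moves $\xi$ linearly to zero in time $L\delta$. Its coordinates $u_j$ sum to one. They are positive for small $\delta$, since the two middle terms are $O(\delta)$ and the last has modulus at most $\lambda/(2n)$. During this time, $D$ and $S/G-1$ are $O(\delta^2)$. Afterwards the equal split keeps both at zero. By Equation (17), this plan costs at most $G(1+C\delta^3)/\kappa$, which proves the claim.

Equation (18) now yields $\dot\Phi\le-c\min(\Phi^{2/3},1)$. At time $1$, all $\rho_j$ are bounded below uniformly in the prior and the plan, so $\Phi\le\log(S/G)\le C$. Hence $\Phi$ reaches zero by some fixed time $T^*$ and stays there. From then on $D=0$ by Equation (18), so $\rho$ is a multiple of $\mathbf 1$. Equation (2) then forces $u=\mathbf 1/n$ almost everywhere. ∎
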